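\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mais}{\textsf{MAIS}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Finitely Many Configurations Determine the MAIS Bound for Each Number of Removed Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unicast index-coding instance is described by a directed graph, and the order of a maximum acyclic induced subgraph (MAIS) is a lower bound on its codelength. Ong achieved this bound whenever the MAIS is formed by removing two vertices, by showing that the graph then contains one of a few special configurations. We ask whether such a list of configurations exists for $k$ removed vertices, and show that it does for every $k$. A directed graph needs at least $k$ removals to become acyclic if and only if it contains a subdivision of a member of a finite list, in which every graph has $2^{O(k\log k)}$ arcs. Hence, for a given $k$ and a given alphabet, the number of symbols that can be saved on all graphs with $k$ removed vertices is computable. We also show that any such list has $2^{2^{\Omega(k)}}$ members, some of which have $2^{\Omega(k)}$ arcs.
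\end{abstract}

\section{Introduction}

In index coding~\cite{birkkol}, a sender broadcasts to receivers that already hold some of its messages, and tries to use as few symbols as possible. When every message is wanted by exactly one receiver, the instance is a directed graph. If $k$ vertices must be removed to make this graph acyclic, then no code saves more than $k$ symbols over uncoded transmission. This is the maximum acyclic induced subgraph (MAIS) bound of Bar-Yossef et al.~\cite{baryossef}.

Ong~\cite{ong} proved that $k$ symbols can always be saved if $k\le2$. The core of that proof is graph-theoretic. However large the graph is, the need to remove two vertices is explained either by two disjoint cycles or by one special configuration of three interlinked cycles, whose arcs may be stretched into paths. It then suffices to design codes for these configurations.

The coding statement fails for $k=3$, as the undirected 5-cycle shows~\cite{baryossef}. This leaves open whether the graph-theoretic statement survives: is the need to remove $k$ vertices always explained by one of finitely many configurations? If so, then for each $k$, the worst case over infinitely many index-coding instances is found in a finite list.

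In this paper, we show that the list is finite for every $k$, and we determine its size up to a logarithmic factor in the top exponent. For the upper bound, we show that every arc of a configuration is indispensable to one of a bounded number of flows, and that two flows rarely merge along indispensable arcs. For the lower bound, we store an arbitrary truth table on $m$ bits in a graph that needs only $O(m)$ removals.

\section{Notation and the List of Configurations}

All graphs are finite and directed, with no loops or parallel arcs. Paths and cycles are directed, and a cycle may have length two. In the \emph{side-information graph} $G$, receiver $i\in V(G)$ wants a message $x_i\in\mathcal{X}=\{0,\dotsc,|\mathcal{X}|-1\}$, where $|\mathcal{X}|\ge2$. It knows $x_j$ if and only if $(i\to j)\in A(G)$.

An index code of length $\ell$ maps the messages to a word in $\mathcal{X}^\ell$, from which each receiver can recover its message using what it knows. The code \emph{saves} $|V(G)|-\ell$ symbols. It is \emph{linear} if the encoding is linear modulo $|\mathcal{X}|$. The least possible length is $\ell^*(G)$.

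Let $\tau(G)$ be the least number of vertices whose removal makes $G$ acyclic. This is the feedback vertex number, written $|V_\text{r}|$ in~\cite{ong}. The MAIS bound reads
\begin{equation}
\ell^*(G)\ \ge\ \mais(G)=|V(G)|-\tau(G).
\end{equation}

A \emph{subdivision} of a graph is obtained by replacing its arcs with internally disjoint paths, each of one or more arcs. We say that $G$ \emph{contains} a graph if it has that graph as a subgraph, not necessarily induced.

For $k\ge1$, a graph is \emph{$k$-critical} if it has no isolated vertex, its value of $\tau$ is $k$, and deleting any arc lowers $\tau$. Every arc of such a graph lies on a cycle. A \emph{$k$-configuration} is a $k$-critical graph in which every vertex of in-degree one and out-degree one belongs to a component that is a 2-cycle. We write $\LL_k$ for the list of all $k$-configurations up to isomorphism. The following observation shows that this is the right list to study.

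\begin{proposition}\label{prop:list}
A graph $G$ has $\tau(G)\ge k$ if and only if it contains a subdivision of a member of $\LL_k$. Any other list of graphs with this property includes $\LL_k$.
\end{proposition}

\begin{IEEEproof}
A cycle through a subdividing vertex also visits the tail of the subdivided arc. So subdivision does not change $\tau$, which gives the \emph{if} part.

Suppose that $\tau(G)\ge k$. Deleting an arc lowers $\tau$ by at most one, so $G$ contains a $k$-critical graph $H$. Let $z$ be a vertex of $H$ with a unique in-neighbor $u$ and a unique out-neighbor $v$.

If $u=v$, then removing $u$ is always at least as good as removing $z$, and one of the two must be removed. Deleting a further arc at $u$ therefore cannot lower $\tau$. So this 2-cycle is a component of $H$.

If $u\ne v$, then $u\to v$ is not an arc. Otherwise, every cycle through $z$ could be shortened, and deleting $u\to z$ would not lower $\tau$. So $H$ is a subdivision of a smaller graph, which is again $k$-critical. Repeating this step, we reach a member of $\LL_k$.

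Finally, take another list with the stated property. Each $K\in\LL_k$ contains a subdivision of one of its members $J$, and $\tau(J)\ge k$. By criticality, this subdivision is all of $K$. A subdividing vertex has in-degree and out-degree one and lies on no 2-cycle, so $K$ has no such vertex. Hence $K$ is isomorphic to $J$.
\end{IEEEproof}

\section{Main Results}

Our first result bounds the size of a configuration.

\begin{theorem}\label{thm:upper}
For every $k\ge1$, each $k$-configuration has at most
\begin{equation}
4k^3\,16^k\,(k!)^2
\end{equation}
arcs. In particular, $\LL_k$ is finite.
\end{theorem}

Our second result shows that exponential size cannot be avoided. Let $N_k$ be the largest number of arcs in a $k$-configuration.

\begin{theorem}\label{thm:lower}
As $k\to\infty$, both $N_k$ and $\log_2|\LL_k|$ lie between
\begin{equation}
2^{k/12-O(\log k)}\quad\text{and}\quad 2^{2k\log_2k+O(k)}.
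\end{equation}
\end{theorem}

Theorem~\ref{thm:upper} has the following consequence for index coding. Call a class $\mathcal{G}$ of graphs \emph{closed} if $K\in\mathcal{G}$ whenever some member of $\mathcal{G}$ contains a subdivision of $K$. Examples are all graphs, planar graphs, and graphs with no two disjoint cycles.

\begin{corollary}\label{cor}
Fix $k\ge1$, an integer $s$, an alphabet $\mathcal{X}$, and a closed class $\mathcal{G}$. At least $s$ symbols can be saved on every $G\in\mathcal{G}$ with $\tau(G)=k$ if and only if at least $s$ symbols can be saved on each graph in the finite set $\LL_k\cap\mathcal{G}$. The same holds for linear codes. In particular,
\[
\min\{|V(G)|-\ell^*(G):\tau(G)=k\}
\]
is computable from $k$ and $|\mathcal{X}|$.
\end{corollary}

As an example, $\LL_1$ consists of the 2-cycle. By~\cite[Lemma~2]{ong} (see also~\cite{ongjournal}), $\LL_2$ has five members. One is a pair of disjoint 2-cycles. The others are obtained from the undirected triangle by splitting zero, one, two, or three vertices into an arc, whose tail receives the incoming arcs and whose head sends the outgoing ones. The coding theorem of~\cite{ong} amounts to checking that two symbols can be saved on these five graphs. The undirected 5-cycle belongs to $\LL_3$. To our knowledge, finiteness of $\LL_k$ was not known for any $k\ge3$.

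For undirected side information, $\tau$ is the vertex cover number. Erd\H{o}s, Hajnal, and Moon~\cite{ehm} showed that a vertex cover number of $k$ is preserved by some subgraph with at most $\binom{k+1}{2}$ edges. Theorem~\ref{thm:lower} shows that no polynomial bound holds for directed graphs, even if whole paths are counted as single arcs.

Several structural results compare $\tau$ with the number of disjoint cycles. McCuaig~\cite{mccuaig} described the graphs with no two disjoint cycles. Reed et al.~\cite{rrst} showed that a sufficiently large $\tau$ forces any prescribed number of disjoint cycles, but these cycles need not account for the full value of $\tau$. Guenin and Thomas~\cite{gueninthomas} characterized the graphs in which the two parameters agree on all subgraphs; their list of excluded minors is infinite.

On the coding side, Thapa et al.~\cite{thapa} generalized the configuration of~\cite{ong} to interlinked-cycle structures. Iwama et al.~\cite{iwama} bounded the number of coding vertices needed by a linear network code with a fixed number of source-sink pairs over a fixed finite field. Such results concern subgraphs that support a code. They do not give subgraphs that preserve $\tau$, since no code needs to meet the MAIS bound.

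Our proof of Theorem~\ref{thm:upper} builds on two known ideas. Lemma~\ref{lem:cover} uses the ordering of terminals and the branching on farthest minimum cuts from the algorithm of Chen et al.~\cite{chen}, which rests on the important separators of Marx~\cite{marx}. That algorithm finds one optimal solution, whereas we must account for every arc of every optimal solution. Lemma~\ref{lem:merge} adapts the rerouting argument of Han~\cite[Lemma~2.7]{han} to flows with forbidden arcs; see also Langberg et al.~\cite{lsb}.

The closest results to the lower bound in Theorem~\ref{thm:lower} are two recent preprints~\cite{kernel1,kernel2}. They show that the directed feedback vertex set problem has no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Our bound is an unconditional statement in the same spirit, and its proof does not use them. Ladders that select one of many positions already appear in the incompressibility results of Cygan et al.~\cite{cygan}, and we make no priority claim for the selector gadget in Section~\ref{sec:lower}.

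\section{Proof of Theorem~\ref{thm:upper}}

Let $G$ be a $k$-configuration. We first turn $G$ into an acyclic network. We then state two lemmas about flows in this network, and deduce the theorem from them. The lemmas are proved in Sections~\ref{sec:cover} and~\ref{sec:merge}.

\subsection{An Acyclic Network}

Fix a set $T$ of $k$ vertices, called \emph{terminals}, such that $G-T$ is acyclic. Construct a graph $D$ as follows:
\begin{enumerate}
\item Replace each vertex $v$ by two vertices $v^-$ and $v^+$, and each arc $u\to v$ by $u^+\to v^-$.
\item For $v\notin T$, add the arc $v^-\to v^+$.
\item For $v\in T$, add a \emph{sink} $t_v$, a \emph{source} $s_v$, and the arcs $v^-\to t_v$ and $s_v\to v^+$.
\end{enumerate}
The graph $D$ is acyclic. If we identify $s_v$ with $t_v$ for every terminal $v$, we get a graph whose cycles correspond to those of $G$. A set $X\subseteq A(D)$ that meets all these cycles is called a \emph{feedback set}.

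\begin{proposition}\label{prop:network}
The network $D$ has the following properties:
\begin{enumerate}
\item Every feedback set has at least $k$ arcs.
\item Every arc of the form $u^+\to v^-$ belongs to a feedback set of exactly $k$ arcs.
\item A set $X$ is a feedback set if and only if the terminals can be numbered $1,\dotsc,k$ so that $D-X$ has no path from $s_i$ to $t_j$ with $i\le j$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For each arc of a feedback set, choose a vertex of $G$ from which one of its ends was made. The chosen vertices meet all cycles of $G$. This gives property~1.

By criticality, some $k-1$ vertices meet all cycles of $G$ that avoid $u\to v$. Take $u^+\to v^-$ and, for each of these vertices $w$, the arc leaving $w^-$. This gives property~2.

As $D$ is acyclic, $X$ is a feedback set exactly when the relation ``$s_u$ reaches $t_v$ in $D-X$'' on $T$ has no cycle and no loop. This holds exactly when some numbering makes the relation always lead to a smaller number, which is property~3.
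\end{IEEEproof}

\subsection{Tasks and Forced Arcs}

For a set $\varphi\subseteq A(D)$, let $\partial\varphi(v)$ be the number of its arcs leaving $v$ minus the number entering $v$.

A \emph{task} is a pair $(\varphi_0,Z)$ of disjoint arc sets, where $\varphi_0$ is the union of $\lambda$ arc-disjoint non-trivial paths that end at sinks, and
\begin{equation}\label{eq:task}
\lambda+|Z|\le k .
\end{equation}
A \emph{solution} of the task is any $\varphi\subseteq A(D)\setminus Z$ with $\partial\varphi=\partial\varphi_0$. Since $D$ is acyclic, every solution is again a union of $\lambda$ arc-disjoint paths that end at sinks. The task \emph{forces} an arc if the arc belongs to every solution.

Only vertices of the form $v^-$ can have more than one incoming arc in $D$. Such a vertex is not a sink, and it has just one outgoing arc. Therefore,
\begin{equation}\label{eq:onein}
\text{a solution has at most one arc entering each vertex.}
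\end{equation}

\begin{lemma}\label{lem:cover}
There is a family of at most $k!\,4^k$ tasks such that every arc of every feedback set of size $k$ is forced by one of them.
\end{lemma}

\begin{lemma}\label{lem:merge}
For any two tasks, there are at most $2k^3$ pairs $(e,e')$ of distinct arcs with a common head such that the first task forces $e$ and the second forces $e'$.
\end{lemma}

We now deduce the theorem. Let $\mu=k!\,4^k$. By Proposition~\ref{prop:network} and Lemma~\ref{lem:cover}, each arc $u^+\to v^-$ is forced by one of at most $\mu$ tasks. By~\eqref{eq:onein}, no task forces two arcs with the same head. Write $d^-(v)\ge1$ for the in-degree of $v$ in $G$. Applying Lemma~\ref{lem:merge} to each pair of tasks gives
\begin{align*}
|A(G)|-|V(G)|&=\sum_v\bigl(d^-(v)-1\bigr)\le\sum_v\binom{d^-(v)}{2}\\
&\le 2k^3\binom{\mu}{2}\le k^3\mu^2 .
\end{align*}

At most $k$ components of $G$ are 2-cycles, and they contribute zero to the left-hand side. In all other components, every vertex has total degree at least three. So the number of arcs in those components is at most $3(|A(G)|-|V(G)|)$. Hence $|A(G)|\le3k^3\mu^2+2k\le4k^3\mu^2$. \hfill$\blacksquare$

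\subsection{Coding on a Configuration}

We now prove Corollary~\ref{cor}. The \emph{only if} part holds because every member of $\LL_k$ has $\tau=k$.

Conversely, let $G\in\mathcal{G}$ have $\tau(G)=k$. It contains a subdivision of some $K\in\LL_k\cap\mathcal{G}$. Start with a code for $K$. Each time an arc $u\to v$ is subdivided by a vertex $z$, append the symbol $x_z-x_v$ modulo $|\mathcal{X}|$. Receiver $u$ knows $x_z$, so it obtains $x_v$ and decodes as before. Receiver $z$ knows $x_v$, so it obtains $x_z$. Finally, send the messages outside the subdivision uncoded.

These steps preserve both linearity and the number of saved symbols. The computability claim follows because, by Theorem~\ref{thm:upper}, the list $\LL_k$ can be found by exhaustive search, as can $\ell^*$ for each member. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cover}: Few Tasks Suffice}\label{sec:cover}

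Fix a numbering of the terminals, and let $B_i=\{t_i,\dotsc,t_k\}$. We will find fewer than $4^k$ tasks that handle all feedback sets of size $k$ that satisfy Proposition~\ref{prop:network}(3) for this numbering. Taking the union over the $k!$ numberings then proves the lemma.

\subsection{States and Completions}

A \emph{state} is a triple $(i,S,Z)$ such that
\begin{itemize}
\item $1\le i\le k$, and $S$ is a vertex set that contains $s_i$ and is disjoint from $B_i$; and
\item $Z$ is an arc set such that, for each $j<i$, there is no path from $s_j$ to $B_j$ in $D-Z$.
\end{itemize}
A \emph{completion} of the state is a set $X\subseteq A(D)\setminus Z$ such that $D-Z-X$ has no path from $S$ to $B_i$, and no path from $s_j$ to $B_j$ for any $j>i$. Then $X\cup Z$ is a feedback set, so
\begin{equation}\label{eq:min}
|X|\ge k-|Z| .
\end{equation}
The completion is \emph{tight} if equality holds.

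For a given state, let $\delta(Y)$ be the set of arcs of $D-Z$ that leave the vertex set $Y$. A \emph{cut} is a set $Y\supseteq S$ disjoint from $B_i$. Let $\lambda$ be the minimum of $|\delta(Y)|$ over all cuts, and let $S^+$ be an inclusion-maximal cut that attains this minimum.

Suppose that the state has a tight completion, so that $\lambda\le k-|Z|$. By Menger's theorem, $D-Z$ has $\lambda$ arc-disjoint paths from $S$ to $B_i$. Their union and $Z$ form a task, which we call \emph{the task of the state}. Every solution of this task avoids $Z$ and has net outflow $\lambda$ from every cut. So the task forces every arc of $\delta(Y)$, for every minimum cut $Y$.

\subsection{Moving a Completion Without Losing an Arc}

The key step is that a tight completion can be moved past $S^+$, and that any arc lost in doing so is forced.

\begin{proposition}\label{prop:push}
Let $X$ be a tight completion. There are a cut $U\supseteq S^+$ and a tight completion $X'\supseteq\delta(U)$ such that every arc of $X\setminus X'$ is forced by the task of the state.
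\end{proposition}

\begin{IEEEproof}
Let $R$ be the set of vertices reachable from $S$ in $D-Z-X$. It is a cut, and $\delta(R)\subseteq X$. Put $U=R\cup S^+$. Let $X_U$ be the set of arcs of $X$ with tail in $U$, and define
\[
X'=(X\setminus X_U)\cup\delta(U).
\]
Consider a path in $D-Z$ that a completion is required to meet. It ends in $B_i$, which is disjoint from $U$. If it visits $U$, it uses an arc of $\delta(U)$. Otherwise, it uses an arc of $X\setminus X_U$. So $X'$ is a completion.

Let $\varepsilon$ be the number of arcs of $D-Z$ between $R\setminus S^+$ and $S^+\setminus R$, in either direction. Counting arcs gives
\[
|\delta(R)|+|\delta(S^+)|=|\delta(U)|+|\delta(R\cap S^+)|+\varepsilon .
\]
As $R\cap S^+$ is a cut and $|\delta(S^+)|=\lambda$, we have
\[
|\delta(U)|\le|\delta(R)|\le|X_U| .
\]
Thus $|X'|\le|X|$, and by~\eqref{eq:min}, equality holds throughout. It follows that $X'$ is tight, $X_U=\delta(R)$, $\varepsilon=0$, and $R\cap S^+$ is a minimum cut.

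Now take $e\in X\setminus X'$. Then $e\in X_U=\delta(R)$. Suppose that its tail is in $R\setminus S^+$. Since $\varepsilon=0$, its head is outside $U$, so $e\in\delta(U)\subseteq X'$, a contradiction. Hence its tail is in $R\cap S^+$. So $e\in\delta(R\cap S^+)$, and $e$ is forced.
\end{IEEEproof}

\subsection{Counting the Tasks}

Define the \emph{potential} of a state as $\pi=2(k-|Z|)-\lambda$. If the state has a tight completion, then $\pi\ge k-|Z|\ge0$.

\begin{proposition}\label{prop:count}
If a state has a tight completion, then there is a family of at most $2^\pi-1$ tasks that together force every arc of every tight completion.
\end{proposition}

\begin{IEEEproof}
We use induction on $\pi+k-i$. If $|Z|=k$, the only tight completion is empty, and no task is needed. So assume $|Z|<k$, which gives $\pi\ge1$.

Suppose that $\lambda=0$. Then $i<k$, since otherwise the empty set would be a completion, violating~\eqref{eq:min}. Every tight completion is also a tight completion of the state $(i+1,\{s_{i+1}\},Z)$, whose potential is at most $\pi$. The induction hypothesis applies.

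Suppose that $\lambda\ge1$. Fix an arc $a\in\delta(S^+)$, with head $w$, and consider two new states:
\begin{itemize}
\item the state $(i,S^+,Z\cup\{a\})$, whose minimum cut value is at least $\lambda-1$; and
\item if $w\notin B_i$, the state $(i,S^+\cup\{w\},Z)$, whose minimum cut value is at least $\lambda+1$ by the maximality of $S^+$.
\end{itemize}
Both have potential at most $\pi-1$. Take the task of the current state, together with the inductive family of each new state that has a tight completion. This makes at most $1+2(2^{\pi-1}-1)=2^\pi-1$ tasks.

Let $e$ belong to a tight completion $X$, and suppose that the current task does not force $e$. Then $e\ne a$. Take $U$ and $X'$ from Proposition~\ref{prop:push}, so that $e\in X'$. If $a\in X'$, then $X'\setminus\{a\}$ is a tight completion of the first new state. If $a\notin X'$, then $a\notin\delta(U)$, so $w\in U$. In this case, the second new state exists, and $X'$ is a tight completion of it. Either way, $e$ is forced by a task in our family.
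\end{IEEEproof}

The feedback sets to be handled are the tight completions of $(1,\{s_1\},\emptyset)$. This state has potential at most $2k$, so Proposition~\ref{prop:count} gives Lemma~\ref{lem:cover}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:merge}: Two Tasks Rarely Merge}\label{sec:merge}

Let the two tasks have $\lambda_1$ and $\lambda_2$ paths, and forbidden sets $Z_1$ and $Z_2$. Choose a solution $\varphi$ of the first and a solution $\psi$ of the second so that $|\varphi\cup\psi|$ is as small as possible.

Call a vertex a \emph{merge} if it is entered by an arc of $\varphi$ and by a different arc of $\psi$. By~\eqref{eq:onein}, these two arcs are unique, and they lie in $\varphi\setminus\psi$ and $\psi\setminus\varphi$, respectively. So it suffices to show that there are at most $2k^3$ merges.

Let $R_\psi$ consist of the arcs of $\varphi\setminus(\psi\cup Z_2)$ and the reversals of the arcs of $\psi$. Symmetrically, let $R_\varphi$ consist of the arcs of $\psi\setminus(\varphi\cup Z_1)$ and the reversals of the arcs of $\varphi$.

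\begin{proposition}\label{prop:residual}
The graphs $R_\psi$ and $R_\varphi$ are acyclic.
\end{proposition}

\begin{IEEEproof}
Suppose that $R_\psi$ has a cycle. Add its forward arcs to $\psi$, and remove from $\psi$ the arcs that it traverses in reverse. The result $\psi'$ is a solution of the second task, and $\psi'\subseteq\varphi\cup\psi$.

As $D$ is acyclic, the cycle has arcs of both kinds. So some forward arc $e\in\varphi\setminus\psi$ is followed by the reversal of an arc $e'\in\psi$ with the same head. By~\eqref{eq:onein}, $e'\notin\varphi$. Hence $e'\notin\varphi\cup\psi'$, which contradicts the minimality of $|\varphi\cup\psi|$. The proof for $R_\varphi$ is symmetric.
\end{IEEEproof}

Let $\Delta$ consist of the arcs of $\varphi\setminus\psi$ and the reversals of the arcs of $\psi\setminus\varphi$. Its out-degree minus its in-degree is $\partial\varphi-\partial\psi$. So $\Delta$ decomposes into at most $\lambda_1+\lambda_2$ paths and some cycles.

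Obtain $\Delta'$ from $\Delta$ by deleting the arcs that come from $Z_1\cup Z_2$. Then $\Delta'$ is contained in $R_\psi$, and its reversal is contained in $R_\varphi$. In particular, $\Delta'$ is acyclic, so each cycle in the decomposition has lost an arc. The decomposition therefore breaks into at most
\[
\lambda_1+\lambda_2+|Z_1|+|Z_2|\le2k
\]
paths of $\Delta'$, some of which may be single vertices. Here we used~\eqref{eq:task}. These paths cover all merges.

Decompose each of $\varphi$ and $\psi$ into at most $k$ paths. Label each merge with the pair $(P,Q)$, where $P$ is the path of $\varphi$ and $Q$ the path of $\psi$ that enter it. Suppose that a path $L$ of $\Delta'$ visits two merges, first $u$ and then $v$, with the same label $(P,Q)$. As $D$ is acyclic, $u$ and $v$ occur in the same order on $P$ and on $Q$.
\begin{itemize}
\item If $u$ comes first, follow $L$ from $u$ to $v$, and return backward along $Q$. This is a closed walk in $R_\psi$.
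\item If $v$ comes first, follow $L$ backward from $v$ to $u$, and return backward along $P$. This is a closed walk in $R_\varphi$.
\end{itemize}
Both cases contradict Proposition~\ref{prop:residual}. So each of the at most $2k$ paths contains at most $k^2$ merges, which proves Lemma~\ref{lem:merge}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

A graph with at most $N$ arcs and no isolated vertex can be described by $N$ entries, each of which is blank or an ordered pair from $\{1,\dotsc,2N\}$. So
\begin{equation}\label{eq:count}
|\LL_k|\le(4N_k^2+1)^{N_k}.
\end{equation}
The upper bounds now follow from Theorem~\ref{thm:upper}. For the lower bounds, we associate a configuration with each Boolean function on $m$ bits, and show that few functions can share the same configuration.

\subsection{Evaluating a Table With Non-Decreasing Maps}

Fix $m\ge1$ and a function $g:\{0,1\}^m\to\{0,1\}$. Put $M=2^{m+1}$. Write $[b_1\dotsm b_j]$ for the integer whose binary expansion is $1b_1\dotsm b_j$; the empty string gives the integer $1$.

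Define a map $h$ from $\{1,\dotsc,M\}$ to itself by $h([b])=[b]+g(b)$ for $b\in\{0,1\}^m$, and $h(p)=p$ for all other $p$. Since $p\le h(p)\le p+1$, this map is non-decreasing. For $1\le i\le2m$ and $c\in\{0,1\}$, define non-decreasing maps from $\{1,\dotsc,M\}$ to itself by
\[
f_{i,c}(p)=
\begin{cases}
\min\{2p+c,M\}, & i<m,\\
h(\min\{2p+c,M\}), & i=m,\\
\max\{1,\lceil(p-c)/2\rceil\}, & i>m.
\end{cases}
\]

Step $i$ reads the bit with index $j(i)=\min\{i,2m+1-i\}$. Given $b\in\{0,1\}^m$, put $c_i=b_{j(i)}$, and define
\[
p_0=1,\qquad p_i=f_{i,c_i}(p_{i-1}).
\]
The first $m$ steps append the bits of $b$ and then add $g(b)$. The last $m$ steps strip off the bits, and the rounding preserves the added term. That is, $p_{2m-j}=[b_1\dotsm b_j]+g(b)$ for $j=m,\dotsc,0$. In particular,
\begin{equation}\label{eq:output}
p_{2m}=1+g(b).
\end{equation}

\subsection{Storing the Table in a Graph}

A \emph{rail} $\rho$ is a cycle $\rho(0)\to\rho(1)\to\dotsm\to\rho(M)\to\rho(0)$. The graph $\Gamma_g$ has $r=4m+1$ disjoint rails, arranged in layers. Layer $0$ has one rail, $\rho_0$. For $1\le i\le2m$, layer $i$ has two rails, $\rho_{i,0}$ and $\rho_{i,1}$. For each such $i$ and each $c\in\{0,1\}$, we add the following:
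\begin{enumerate}
\item The \emph{rungs} $\rho(q-1)\to\rho_{i,c}(f_{i,c}(q))$, for each rail $\rho$ in layer $i-1$ and each $q\in\{1,\dotsc,M\}$.
\item A \emph{switch} vertex $y_{i,c}$, the arc $\rho_{i,c}(M)\to y_{i,c}$, and the arc $y_{i,c}\to\rho(0)$ for each rail $\rho$ in layer $i-1$.
\end{enumerate}
We also add three \emph{end arcs}: $\rho_0(M)\to\rho_0(1)$, and $\rho_{2m,c}(1)\to\rho_{2m,c}(0)$ for $c\in\{0,1\}$.

For $b\in\{0,1\}^m$, obtain $\Gamma_g^b$ from $\Gamma_g$ by removing every switch $y_{i,c}$ with $c\ne c_i$. For $i\ge1$, we abbreviate $\rho_i=\rho_{i,c_i}$ and $y_i=y_{i,c_i}$.

\begin{proposition}\label{prop:table}
We have $\tau(\Gamma_g^b)\le r$ if and only if $g(b)=0$.
\end{proposition}

\begin{IEEEproof}
{[}The \emph{only if} part:] Suppose that $r$ vertices meet all cycles. They consist of exactly one vertex from each rail. Let $\rho_i(q_i)$ be the vertex chosen from $\rho_i$.

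The end arc in layer $0$ forces $q_0\ge1$. If $q_{i-1}\ge1$, consider the cycle
\begin{multline*}
\rho_{i-1}(0)\to\dotsm\to\rho_{i-1}(q_{i-1}-1)\to\rho_i(f_{i,c_i}(q_{i-1}))\\
\to\dotsm\to\rho_i(M)\to y_i\to\rho_{i-1}(0).
\end{multline*}
It can only be met on $\rho_i$, so $q_i\ge f_{i,c_i}(q_{i-1})$. As the maps are non-decreasing, induction gives $q_i\ge p_i$ for all $i$. The end arc on $\rho_{2m}$ forces $q_{2m}\le1$. By~\eqref{eq:output}, $g(b)=0$.

[The \emph{if} part:] Remove $\rho_i(p_i)$ for $0\le i\le2m$, and remove $\rho_{i,1-c_i}(0)$ for $1\le i\le2m$. Since $p_0=p_{2m}=1$, all three end arcs disappear.

Let $P_i$ and $S_i$ be the paths of $\rho_i$ on the positions below and above $p_i$, respectively. Let $U_i$ be the path that remains of $\rho_{i,1-c_i}$. Arrange the remaining pieces in the order
\begin{multline*}
S_0,\ (S_1,y_1,P_0,U_1),\ (S_2,y_2,P_1,U_2),\ \dotsc,\\
(S_{2m},y_{2m},P_{2m-1},U_{2m}),\ P_{2m}.
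\end{multline*}
We check that every arc between two pieces goes forward.
\begin{itemize}
\item The arc that closes $\rho_i$ goes from $S_i$ to $P_i$.
\item The arcs at $y_i$ go from $S_i$ to $y_i$, and from $y_i$ to $P_{i-1}$.
\item Rungs from $S_{i-1}$ or $U_{i-1}$ go forward, as these pieces precede all of $S_i$, $U_i$, and $P_i$.
\item A rung from $P_{i-1}$ has $q\le p_{i-1}$, and so $f_{i,c_i}(q)\le p_i$. It therefore ends in $P_i$ or $U_i$, and never in $S_i$.
\end{itemize}
Each piece is acyclic, so the remaining graph is acyclic.
\end{IEEEproof}

\subsection{Reading the Table From a Configuration}

Take disjoint copies of $\Gamma_g$ and $\Gamma_{1-g}$. For $1\le j\le m$ and $c\in\{0,1\}$, let $W_{j,c}$ be the set of switches $y_{i,c}$ with $j(i)=j$ in the two copies. It has four elements. For each $j$, join every vertex of $W_{j,0}$ to every vertex of $W_{j,1}$ by arcs in both directions. Call the resulting graph $G_g$, and put
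\[
k=2r+4m+1=12m+3,\qquad W_b=\bigcup_{j=1}^m W_{j,1-b_j}.
\]
Then $|W_b|=4m$, and $G_g-W_b$ is the disjoint union of $\Gamma_g^b$ and $\Gamma_{1-g}^b$.

A set that meets all cycles of $G_g$ must include $W_{j,0}$ or $W_{j,1}$ for each $j$. So it includes $W_b$ for some $b$. By Proposition~\ref{prop:table}, it needs more than $r$ further vertices in one of the two copies, and it needs at least $r$ in the other. Hence $\tau(G_g)\ge k$. By Proposition~\ref{prop:list}, $G_g$ contains a subdivision $H_g$ of some $K_g\in\LL_k$.

In both copies, \emph{mark} every switch and the vertex $\rho(1)$ of every rail. This gives $16m+2$ marks, whose names do not depend on $g$. A cycle within one copy either visits a switch or stays on the vertices of one rail. In both cases, it contains a mark.

Let $\theta_b$ be the least number of vertices that meet all those cycles of $H_g-W_b$ that contain a mark of the first copy. These are exactly the cycles of $H_g$ that lie in $\Gamma_g^b$.

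\begin{proposition}\label{prop:read}
We have $\theta_b\le r$ if and only if $g(b)=0$.
\end{proposition}

\begin{IEEEproof}
If $g(b)=0$, then $\theta_b\le\tau(\Gamma_g^b)\le r$. If $g(b)=1$, then $r$ vertices meet all cycles of $\Gamma_{1-g}^b$. So $k=\tau(H_g)\le4m+r+\theta_b$, which gives $\theta_b\ge r+1$.
\end{IEEEproof}

Subdividing arcs with unmarked vertices does not change $\theta_b$. So, by Proposition~\ref{prop:read}, the function $g$ is determined by $K_g$ together with the positions of the marks along it.

To specify these positions, start with $K_g$ and insert the marks one at a time, in a fixed order. Each mark is absent from $H_g$, or is an existing vertex, or subdivides an existing arc. Throughout, $H_g$ is a subdivision of the current graph. So each mark has at most $1+|V(G_g)|+|A(G_g)|=O(m2^m)$ options. As there are $2^{2^m}$ functions $g$, we obtain
\begin{equation}\label{eq:many}
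\log_2|\LL_{12m+3}|\ \ge\ 2^m-O(m^2).
\end{equation}

Adding a disjoint 2-cycle maps $\LL_k$ injectively into $\LL_{k+1}$. So, for general $k$, we may apply~\eqref{eq:many} with $m=\lfloor(k-3)/12\rfloor$. This gives the lower bound on $\log_2|\LL_k|$. Combining it with~\eqref{eq:count} gives $N_k=\Omega(2^m/m)$, which is the lower bound on $N_k$. \hfill$\blacksquare$

\section{Conclusion}

We have shown that the special configurations behind the MAIS bound form a finite list for every number $k$ of removed vertices. As a result, the saving that is guaranteed by $k$ alone, over a given alphabet, is determined by a finite computation. We have also shown that the list has doubly exponentially many members, and that some of them are exponentially large.

Our upper and lower bounds differ by a factor of order $\log k$ in the exponent, and we have not closed this gap. The factor comes only from trying all $k!$ numberings in Lemma~\ref{lem:cover}. A version of that lemma with $2^{O(k)}$ tasks would give $N_k=2^{\Theta(k)}$. The corresponding factorial term in the algorithm of~\cite{chen} has recently been improved~\cite{factorial}, which suggests that our upper bound can be improved as well.

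\end{document}
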